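\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hm}{\hat m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crit}{crit}

\title{The exact price of unbiased risk estimation\\ for covariance model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the covariance estimator selected by the Unbiased Risk Estimation (U.R.E.) rule of Lescornel, Loubes and Chabriac, from $n$ copies of a Gaussian process observed at $p$ points. We determine the largest possible ratio of its risk to the oracle risk, over all covariances and all collections of $M$ models. With no restriction on $p$, this ratio tends to $1$ if $\log M\ll\sqrt n$, and to $1+1/\sqrt2$ if $\sqrt n\ll\log M\ll n$. With no restriction on $M$, it tends to $1+\sqrt{1-1/k}$ if $n^{1-2^{1-k}}\ll p\ll n^{1-2^{-k}}$. We also find the order of the excess ratio for every $M$, and show that no selection rule improves on this order unless $\log M\gg n^3$.
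\end{abstract}

\section{Introduction}
A simple way to estimate the covariance of a random process is to expand the process on finitely many functions and to project the empirical covariance accordingly. The result is always a covariance, and the statistical difficulty lies in the choice of the functions. This approach goes back to \cite{BBLM}. Lescornel, Loubes and Chabriac \cite{LLC} proposed to make the choice by minimizing an unbiased estimator of the risk. In this paper we ask by what factor their rule can be worse than the oracle.\vskip .1in

Let $x_1,\dots,x_n\in\R^p$ be the values of $n$ independent copies of a centered process at $p$ fixed points, with covariance $\Sigma$ and empirical covariance $S$. Each model $m$ in a collection $\M$ of size $M$ defines an orthogonal projection $\Pi_m$ of $\R^p$ and an estimator $\hat\Sigma_m=\Pi_mS\Pi_m$. If $\hm$ is the model chosen by the U.R.E. rule, the quantity of interest is
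\begin{equation}\label{ratio}
\frac{\E\|\hat\Sigma_{\hm}-\Sigma\|^2}{R_*},\qquad\text{where}\quad R_*=\min_{m\in\M}\E\|\hat\Sigma_m-\Sigma\|^2 .
\end{equation}
The analogy with regression suggests that this ratio grows with $M$. Indeed, when Mallows' $C_p$ chooses among $M$ coordinate axes in pure Gaussian noise, it picks the largest coordinate and loses a factor of about $2\log M$. This is the phenomenon behind risk inflation \cite{FG} and complexity penalties \cite{BM}. It also accounts for the remainder terms in the oracle inequalities of \cite{BZ,CAD} for Stein's unbiased risk estimate.\vskip .1in

The known bounds for covariances have remainders as well. In \cite{LLC} the remainder is more than four times the risk of $S$, and the method is recommended only for $n$ large compared with $p$. The penalized rules of \cite{BBLM,BLL} have a remainder containing a sum over the collection. Sample splitting leads to a remainder of order $\|\Sigma\|_{\op}^2\log M/n$ for Gaussian data \cite{KLT}, and of order $p^2\log M/n$ for bounded data \cite{BHLD}. Since $\|\Sigma\|_{\op}^2/n$ can be of the order of $R_*$, none of these results bounds \eqref{ratio} by a constant when $p$ and $M$ are large. Li and Zou \cite{LZ} do obtain a ratio tending to one, but for banding estimators and over a class of covariances with prescribed decay.\vskip .1in

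We show that for Gaussian processes the analogy with regression is misleading. For every $p$, every $\Sigma$ and every collection of $e^{o(n)}$ models,
$$\E\|\hat\Sigma_{\hm}-\Sigma\|^2\leqslant\Big(1+\frac1{\sqrt2}+o(1)\Big)R_* ,$$
and the constant cannot be lowered. No remainder appears, and the rule needs no correction for the size of the collection. If instead the collection is arbitrary and $p=o(n)$, the worst ratio climbs an infinite staircase from $1$ to $2$, with jumps at $p=n^{1/2},n^{3/4},n^{7/8},\dots$ The reason is that the noise in $S$ is generated by the signal $\Sigma$, so that only a definite fraction of it can be fitted by a model of small bias. Unlike \cite{LLC}, we assume Gaussianity throughout.\vskip .1in

Section~\ref{s:frame} sets up the notation and the Gaussian tools. Section~\ref{s:models} describes the projection estimators and relates their risk to the spectrum of $\Sigma$. The main results are in Section~\ref{s:ure}, and Section~\ref{s:ex} presents the examples which show that they are sharp. The proofs are gathered in the Appendix.

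\section{The statistical framework}\label{s:frame}
The vectors $x_1,\dots,x_n$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\neq0$ and $n\geqslant8$. We write
$$\X=(x_1,\dots,x_n)=\Sigma^{1/2}Z,\qquad S=\frac1n\X\X^\top,\qquad \Delta=S-\Sigma,$$
where $Z$ is a $p\times n$ standard Gaussian matrix. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\op}$ is the operator norm. For a random number or matrix $\xi$ we put $|\xi|_q=(\E\|\xi\|^q)^{1/q}$. The letters $c,C$ denote positive constants which may change from line to line. They are universal unless they carry a subscript. We write $a\ll b$ for $a/b\to0$ as $n\to\infty$.

The following facts are classical.

\begin{prop}\label{gauss}
Let $Z,Z'$ be independent standard Gaussian matrices of the same size, and let $q\geqslant2$. If $F$ is Lipschitz or polynomial, then
\begin{equation}\label{conc}
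|F(Z)-\E F(Z)|_q\leqslant C\sqrt q\,|\nabla F(Z)|_q .
\end{equation}
If $F$ is a polynomial of degree at most $4$, then
\begin{equation}\label{hyper}
|F(Z)|_{16}\leqslant C|F(Z)|_1 .
\end{equation}
For fixed matrices $A$ and $B$,
\begin{equation}\label{chevet}
\E\|AZB\|_{\op}\leqslant\|A\|\,\|B\|_{\op}+\|A\|_{\op}\|B\| .
\end{equation}
If $b$ is bilinear with values in a space with norm $\|\cdot\|_\circ$, then
\begin{equation}\label{dec}
\big|\,\|b(Z,Z)-\E b(Z,Z)\|_\circ\big|_q\leqslant2\,\big|\,\|b(Z,Z')\|_\circ\big|_q .
\end{equation}
Finally, if $Z$ has size $a\times b$ with $a\geqslant b$, then with probability at least $1-2e^{-t^2/2}$ all its singular values are within $\sqrt b+t$ of $\sqrt a$.
\end{prop}

See \cite{Pis} for \eqref{conc}, \cite{Jan} for \eqref{hyper}, \cite[Proposition 10.1]{HMT} for \eqref{chevet} and \cite{DS} for the last statement. The decoupling inequality \eqref{dec} follows from Jensen's inequality and the identity $b(Z,Z)-b(Z',Z')=b(Z_+,Z_-)+b(Z_-,Z_+)$, where $Z_\pm=(Z\pm Z')/\sqrt2$. We also use the elementary bound
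\begin{equation}\label{max}
\big|\max_{m\leqslant M}|\xi_m|\big|_q\leqslant e\max_{m\leqslant M}|\xi_m|_q\qquad\text{for }q\geqslant\log M .
\end{equation}
We shall need the following standard consequences.

\begin{lem}\label{mom}
Let $A_1,A_2$ be fixed matrices with $p$ columns and $A$ a fixed $p\times p$ matrix. Put $a_i=\tr(A_i\Sigma A_i^\top)$ and $\alpha_i=\|A_i\Sigma A_i^\top\|_{\op}$. For $2\leqslant q\leqslant2n$,
\begin{gather}
|A_i\X|_q^2\leqslant Cna_i,\qquad\big|\,\|A_i\X\|_{\op}\big|_q^2\leqslant C(a_i+n\alpha_i),\label{mX}\\
\E\|A_1\Delta A_2^\top\|^2=\big(a_1a_2+\|A_1\Sigma A_2^\top\|^2\big)/n\leqslant2a_1a_2/n,\label{m2}\\
|A_1\Delta A_2^\top|_q^2\leqslant C(a_1a_2+q\alpha_1\alpha_2)/n,\label{mq}\\
|\langle A,\Delta\rangle|_q\leqslant C\sqrt{q/n}\,\|\Sigma^{1/2}A\Sigma^{1/2}\|,\label{mlin}\\
\big|\,\|A_1\Delta A_2^\top\|_{\op}\big|_4^2\leqslant C(a_1\alpha_2+\alpha_1a_2)/n\qquad\text{if }p\leqslant n.\label{mop}
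\end{gather}
\end{lem}

\section{Projection estimators and their risk}\label{s:models}
In \cite{BBLM,LLC}, a model $m$ is a finite subset of a dictionary of functions $(g_\lambda)$. The matrix $\Pi_m$ projects onto the span of the vectors $(g_\lambda(t_1),\dots,g_\lambda(t_p))^\top$, $\lambda\in m$, where the $t_j$ are the observation points. Every finite family of subspaces arises in this way from some dictionary. We therefore treat $(\Pi_m)_{m\in\M}$ as an arbitrary finite family of orthogonal projections.

Put $Q_m=I-\Pi_m$. The map $P_mA=\Pi_mA\Pi_m$ is an orthogonal projection on the space of matrices. Its complement $P_m^\perp$ satisfies, for symmetric $A$,
\begin{equation}\label{perp}
\|P_m^\perp A\|^2=2\|Q_mA\|^2-\|Q_mAQ_m\|^2 .
\end{equation}
We set
$$\Sigma_m=P_m\Sigma,\qquad\hat\Sigma_m=P_mS,\qquad D_m=P_m^\perp\Sigma,\qquad B_m=\|D_m\|^2,\qquad\tau_m=\tr\Sigma_m .$$
The loss of the model $m$ is $\ell_m=\|\hat\Sigma_m-\Sigma\|^2=B_m+\|P_m\Delta\|^2$. By \eqref{m2}, its risk is
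$$R_m=B_m+V_m,\qquad V_m=\E\|P_m\Delta\|^2=\frac{\tau_m^2+\|\Sigma_m\|^2}n .$$
Let $m_0$ be a minimizer of $R_m$, so that $R_*=R_{m_0}>0$.

The next proposition says that a model of small bias nearly contains the leading eigenspaces of $\Sigma$. Consequently the oracle risk controls the spectrum, whatever the collection.

\begin{prop}\label{geo}
For $s>0$, let $J_s$ be the spectral projection of $\Sigma$ for the eigenvalues larger than $s$. For every model, $\|Q_m\Sigma\|^2\leqslant B_m$ and
\begin{gather}
\tr(Q_mJ_s\Sigma)\leqslant\frac{B_m}s,\qquad\|Q_mJ_s\|^2\leqslant\frac{B_m}{s^2},\qquad\tr(Q_m\Sigma)\leqslant\sqrt{pB_m},\label{g1}\\
\tr(J_s\Sigma)\leqslant\tau_m+\frac{B_m}s,\qquad\|\Sigma^{1/2}D_m\Sigma^{1/2}\|^2\leqslant3\sqrt n\,R_m^2.\label{g2}
\end{gather}
If $\Sigma$ is scaled so that $R_*=1$, then
\begin{equation}\label{g3}
\|\Sigma\|\leqslant\sqrt n,\quad\ \tr(J_s\Sigma)\leqslant\sqrt n+\frac1s,\quad\ \|(I-J_s)\Sigma\|^2\leqslant s\sqrt n+1,\quad\ \tr\Sigma\leqslant\sqrt n+\sqrt p .
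\end{equation}
\end{prop}

\section{The price of the U.R.E. method}\label{s:ure}
The rule of \cite{LLC} selects a minimizer $\hm$ of
$$\crit(m)=\|S-\hat\Sigma_m\|^2+2\hat V_m,$$
with ties broken in a fixed order, where
\begin{equation}\label{Vhat}
\hat V_m=\frac1{n(n-1)}\sum_{i=1}^n\|P_m(x_ix_i^\top-S)\|^2=\frac1{n-1}\Big(\frac1n\sum_{i=1}^n\|\Pi_mx_i\|^4-\|\hat\Sigma_m\|^2\Big).
\end{equation}
As shown there, $\E\hat V_m=V_m$. The rule also minimizes
\begin{equation}\label{u}
u_m=\crit(m)-\|\Delta\|^2=B_m+2\langle D_m,\Delta\rangle-\|P_m\Delta\|^2+2\hat V_m ,
\end{equation}
which has expectation $R_m$.

Let $\rho(n,M,p)$ be the supremum of the ratio \eqref{ratio} over all dimensions at most $p$, all $\Sigma\ne0$ and all finite collections of at most $M$ models. An argument equal to $\infty$ means that the corresponding restriction is dropped. Our first result concerns collections of subexponential size in arbitrary dimension.

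\begin{theo}\label{thM}
For $2\leqslant M\leqslant e^n$,
$$\rho(n,M,\infty)\leqslant1+\frac1{\sqrt2}+C\Big(\frac{\log M}n\Big)^{1/6}.$$
If $\sqrt n\ll\log M\ll n$, then $\rho(n,M,\infty)\to1+1/\sqrt2$.
\end{theo}

The second result concerns the regime $p\ll n$ for which the method was designed. Here the number of models may be arbitrarily large.

\begin{theo}\label{thp}
Let $k\geqslant1$ be an integer. For $p\leqslant n^{1-2^{-k}}$,
$$\rho(n,\infty,p)\leqslant1+\sqrt{1-\frac1k}+C_k\Big(\frac p{n^{1-2^{-k}}}\Big)^{1/4}.$$
If $n^{1-2^{1-k}}\ll p\ll n^{1-2^{-k}}$, then $\rho(n,\infty,p)\to1+\sqrt{1-1/k}$.

Moreover, $\rho(n,\infty,p)\leqslant2+C\sqrt{p/n}$ for all $p\leqslant n$, and $\rho(n,\infty,p)\to2$ if $p\ll n$ and $\log p/\log n\to1$.
\end{theo}

The constants can be understood as follows. Cut the spectrum of $\Sigma$ into $k$ bands, and $\Delta$ into the corresponding blocks. If the bands are narrow enough, all models of small bias treat the diagonal blocks in the same way, and only the off-diagonal blocks can mislead the rule. These carry at most a fraction $1-1/k$ of the variance. When $\log M\ll n$ two bands suffice, because the smaller eigenvalues produce too little noise in any given direction.

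The last result covers all values of $M$ and compares the U.R.E. rule with its competitors. Let
$$\rho^*(n,M)=\sup_{p,\ |\M|\leqslant M}\ \inf_{\tilde m}\ \sup_{\Sigma\neq0}\ \frac{\E\|\hat\Sigma_{\tilde m}-\Sigma\|^2}{R_*},$$
where the infimum is over all measurable functions of the sample with values in $\M$.

\begin{theo}\label{thall}
Put
$$\psi=\min\Big(\frac{\sqrt{\log M}}{n^{1/4}},\,1\Big)+\sqrt{\frac{\log M}n}+\frac{\log M}{n^2}.$$
There is a universal $n_0$ such that, for all $n\geqslant n_0$ and $M\geqslant2$,
$$c\,\psi\leqslant\rho(n,M,\infty)-1\leqslant C\psi,\qquad c\min(\psi,n)\leqslant\rho^*(n,M)-1\leqslant C\min(\psi,n).$$
\end{theo}

Thus the worst ratio tends to one if and only if $\log M\ll\sqrt n$, and stays bounded if and only if $\log M=O(n)$. Both thresholds are the same for the best selection rule, so no penalty can move them.

\begin{rem}
Let $\M$ consist of all the subsets of a dictionary of $N$ functions. Uniformly in $p$, in $\Sigma$ and in the dictionary, the ratio \eqref{ratio} is at most $1+o(1)$ if $N\ll\sqrt n$, and at most $1+1/\sqrt2+o(1)$ if $N\ll n$. The lower bounds use redundant dictionaries, and we do not claim that the same constants are attained by orthonormal ones.
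\end{rem}

\section{Extremal examples}\label{s:ex}
We now describe the covariances and collections which give the lower bounds.

\subsubsection*{Example 1}
This example attains the constants of Theorems \ref{thM} and \ref{thp}. Fix $k\geqslant2$, put $\nu=\sqrt{k(k-1)}$ and fix $h$ with $1<h<1+k/\nu$. Let $g=g_n\leqslant\log n$ be integers tending to infinity, and set
$$a_j=\lceil g\,n^{1-2^{1-j}}\rceil,\qquad b_j=a_1+\dots+a_{j-1},\qquad\lambda_j=\sqrt n/a_j\qquad(1\leqslant j\leqslant k).$$
These numbers are chosen so that
\begin{equation}\label{scales}
b_j\ll a_j\ll n,\qquad\lambda_j^2b_j\to0\qquad(2\leqslant j\leqslant k).
\end{equation}
Split $\R^p$, with $p=a_1+\dots+a_k+1$, into $k$ coordinate blocks of dimensions $a_j$ and one more coordinate vector $e$. Writing $N_j$ for the projection on block $j$, we take
$$\Sigma=\sum_{j=1}^k\lambda_jN_j+k\,ee^\top .$$
The first model, denoted by $0$, has $Q_0=ee^\top$. The others are built as follows. For $2\leqslant j\leqslant k$, let $\iota_j$ be the $p\times b_j$ inclusion matrix of the first $j-1$ blocks. Consider the $p\times b_j$ matrices whose columns are orthonormal and lie in block $j$. By the volume bound, this set contains a $1/g$-net $\mathcal W_j$ for the operator norm with at most $(3g)^{a_jb_j}$ elements. For $W=(W_2,\dots,W_k)\in\prod_j\mathcal W_j$, let $Q_W$ be the projection on the column space of
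$$U=(U_2,\dots,U_k),\qquad U_j=W_j-hn^{-1/4}\Sigma^{-1/2}\iota_j .$$

\begin{prop}\label{ex1}
In this example, $R_*\leqslant2k^2+o(1)$ and $\E\ell_{\hm}\geqslant h^2\nu^2+k^2-\nu^2-o(1)$.
\end{prop}

As $h$ increases to $1+k/\nu$, the quotient of these two limits tends to $1+\nu/k=1+\sqrt{1-1/k}$.

\subsubsection*{Example 2}
This example defeats every selection rule. Write $\R^{d+1}=\R e\oplus\R^d$. Given $\mu>0$, define for $\omega\in\{-1,1\}^d$
$$\Sigma^\omega=\mu I+v_\omega v_\omega^\top,\qquad v_\omega=\cos\theta\;e+\sin\theta\,\frac\omega{\sqrt d},\qquad\theta=\arcsin\sqrt{\frac{\mu d}{4n}} .$$
We use two collections, each indexed by $\{-1,1\}^d$.
\begin{itemize}
\item[(a)] For $d\leqslant\sqrt n/4$, take $\mu=n^{-1/2}$ and $Q_\omega=f_\omega f_\omega^\top$, where $f_\omega=n^{-1/2}e-\sqrt{1-1/n}\;\omega/\sqrt d$.
\item[(b)] For $d\leqslant n^3$, take $\mu=(nd)^{-1/2}$ and $\Pi_\omega=v_\omega v_\omega^\top$.
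\end{itemize}

\begin{prop}\label{ex2}
There is a universal $c_0>0$ with the following property. For every selection rule $\tilde m$, the ratio $\E\ell_{\tilde m}/R_*$ is, under at least one $\Sigma^\omega$, at least $1+c\sqrt d\,n^{-1/4}$ in case (a) with $d\leqslant c_0\sqrt n$, and at least $\sqrt{d/n}/72$ in case (b).
\end{prop}

\subsubsection*{Example 3}
Here the collection is so rich that the rule fits the observations themselves. Take $\Sigma=I_p$. The collection consists of the zero projection and of a $1/400$-net, for the operator norm, of the projections of rank $\lfloor n/4\rfloor$. By the volume bound we may assume $\log|\M|\leqslant Cnp$.

\begin{prop}\label{ex3}
If $n$ and $p/n$ exceed a universal constant, then $\E\ell_{\hm}/R_*\geqslant p/(80n)$.
\end{prop}

\section{Appendix}

\textbf{Proof of Lemma \ref{mom}.}
\begin{proof}
Both norms in \eqref{mX} are $\sqrt{\alpha_i}$-Lipschitz in $Z$, so \eqref{mX} follows from \eqref{conc} and \eqref{chevet}. The identity \eqref{m2} comes from $\E\|A_1x_1\|^2\|A_2x_1\|^2=a_1a_2+2\|A_1\Sigma A_2^\top\|^2$.

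For the other bounds, \eqref{dec} allows us to replace $\Delta$ by $\X\X'^\top/n$, where $\X'$ is an independent copy of $\X$. Condition on $\X'$ and put $G=A_2\X'$. By \eqref{conc} and \eqref{chevet}, the conditional $L^q$ norm of $\|A_1\X G^\top\|$ and the conditional $L^4$ norm of $\|A_1\X G^\top\|_{\op}$ are at most
$$\sqrt{a_1}\|G\|+C\sqrt{q\alpha_1}\|G\|_{\op}\qquad\text{and}\qquad C\big(\sqrt{a_1}\|G\|_{\op}+\sqrt{\alpha_1}\|G\|\big).$$
Then \eqref{mX} gives \eqref{mq}, because $q\alpha_1a_2\leqslant2na_1a_2$, and \eqref{mop}, because $a_2\leqslant p\alpha_2$. Finally $\langle A,\X\X'^\top\rangle$ is conditionally centered Gaussian with standard deviation $\|\Sigma^{1/2}A\X'\|$, and \eqref{mX} gives \eqref{mlin}.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{geo}.}
\begin{proof}
Since $Q_m\Sigma=Q_mD_m$, we have $\tr(Q_m\Sigma^2)=\|Q_m\Sigma\|^2\leqslant B_m$. Then \eqref{g1} follows from $s^2J_s\preceq sJ_s\Sigma\preceq\Sigma^2$ and the Cauchy--Schwarz inequality. Adding $\tr(\Pi_mJ_s\Sigma)\leqslant\tau_m$ gives the first part of \eqref{g2}. For the second part, write $\Sigma=\Sigma_m+D_m$ and use $\Sigma_mD_m\Sigma_m=0$:
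$$\tr(D_m\Sigma D_m\Sigma)=2\tr(D_m^3\Sigma_m)+\tr(D_m^4)\leqslant2B_m^{3/2}\sqrt{nV_m}+B_m^2 .$$
For \eqref{g3}, take $m=m_0$, so that $B_m\leqslant1$ and $\tau_m\leqslant\sqrt n$. We conclude with the preceding bounds, with $\|\Sigma\|^2=\|\Sigma_m\|^2+B_m\leqslant nR_m$, and with $\tr((I-J_s)\Sigma^2)\leqslant s\tau_m+B_m$.
\end{proof}

The ratio \eqref{ratio} is invariant under scaling. \emph{In the proofs of the upper bounds we assume $R_*=1$}, so that $R_m\geqslant1$ for all $m$. We begin with a bound up to constants, valid for all $M$.

\begin{lem}\label{crude}
Let $q=\max(n,\log M)$ and $\Psi=\sqrt{q/n}+q/n^2$. Then $|\ell_{\hm}+R_{\hm}|_2\leqslant C\Psi$.
\end{lem}

\begin{proof}
In this proof $Y$ denotes a nonnegative random variable which does not depend on $m$, satisfies $|Y|_4^2\leqslant C\Psi$, and may change from line to line. Note that $\Psi\geqslant1$. Put
$$H=J_{1/\sqrt n},\qquad K=I-H,\qquad K_0=I-J_{1/\sqrt q},\qquad N=K-K_0,\qquad\Omega=K\Sigma .$$
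By \eqref{g3}, $\tr(H\Sigma)\leqslant2\sqrt n$, $\tr(N\Sigma)\leqslant2\sqrt q$ and $\|\Omega\|^2\leqslant2$. Let $w_m=\tr(\Pi_m\Omega)/\sqrt n$ and $\vartheta=\tr(HS)/\sqrt n$. By \eqref{m2} and \eqref{hyper},
$$\|H\Delta H\|+\|N\Delta H\|\leqslant Y,\qquad|\vartheta|_4\leqslant C .$$

\emph{The block $K_0\Delta H$.} Condition on $H\X$. The matrix $K_0\Delta H=K_0\X(H\X)^\top/n$ is linear in the independent Gaussian matrix $K_0Z$. Its Lipschitz constant $\sigma$ satisfies $q\sigma^2\leqslant\sqrt q\,\|H\X\|^2/n^2=\vartheta\sqrt{q/n}$. The conditional mean of $\|\Pi_mK_0\Delta H\|^2$ is at most $w_m\vartheta$. Hence \eqref{conc} and \eqref{max} give, for all $m$ simultaneously,
$$\|\Pi_mK_0\Delta H\|\leqslant\sqrt{w_m\vartheta}+Y\leqslant0.01\,w_m+Y,\qquad|\langle D_m,K_0\Delta H\rangle|\leqslant\sqrt{B_m}\,Y .$$

\emph{The block $K\Delta K$.} For symmetric $A$, let
$$\mathcal L(A)=\int_0^\infty e^{-t\Omega}\Omega^{1/2}A\,\Omega^{1/2}e^{-t\Omega}\,dt .$$
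If $\Omega$ has eigenvalues $\mu_i$, then in its eigenbasis $\mathcal L$ multiplies the entry $(i,j)$ by $\sqrt{\mu_i\mu_j}/(\mu_i+\mu_j)$, with $0/0=0$. Therefore
$$\Omega^{1/2}A\,\Omega^{1/2}=\Omega\mathcal L(A)+\mathcal L(A)\Omega,\qquad\|\mathcal L(A)\|\leqslant\|A\|,\qquad0\preceq\mathcal L(\Pi_m)\preceq\mathcal L(I)\preceq I .$$
The $n\times n$ matrix $\Gamma_m=(K\X)^\top\Pi_mK\X/n$ has mean $w_mI_n/\sqrt n$. It is the sum of $Z^\top\Omega\mathcal L(\Pi_m)Z/n$ and its transpose. Given $Z$, the function $\|Z^\top\Omega\mathcal L(\Pi_m)Z'\|$ of $Z'$ has mean at most $n\|\Omega Z\|_{\op}$ and Lipschitz constant at most $\|\Omega Z\|_{\op}$. By \eqref{mX}, $|\,\|\Omega Z\|_{\op}|_4^2\leqslant C(\|\Omega\|^2+n\|\Omega\|_{\op}^2)\leqslant C$. Apply \eqref{dec} with the norm given by the maximum over $m$, and then \eqref{conc} and \eqref{max} conditionally on $Z$. This gives
$$\Big|\max_m\big\|\Gamma_m-w_mI_n/\sqrt n\big\|\Big|_4\leqslant C(1+\sqrt q/n)\leqslant C\sqrt\Psi .$$
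Consequently
$$\|P_m(K\Delta K)\|\leqslant\|\Gamma_m\|+\|\Omega\|\leqslant w_m+Y,\qquad\tr\Gamma_m\geqslant\sqrt n\,(w_m-Y).$$
In the same way, $\langle D_m,KSK\rangle=2\tr(Z^\top\Omega\mathcal L(D_m)Z)/n$. Given $Z$, its decoupled version is centered Gaussian with standard deviation at most $2\sqrt{B_m}\|\Omega Z\|_{\op}/n$. Hence $|\langle D_m,K\Delta K\rangle|\leqslant\sqrt{B_m}\,Y$.

\emph{Conclusion.} Summing the blocks and their transposes gives $\|P_m\Delta\|\leqslant1.02\,w_m+Y$, and so
$$\|P_m\Delta\|^2\leqslant1.1\,w_m^2+Y^2,\qquad|\langle D_m,\Delta\rangle|\leqslant\sqrt{B_m}\,Y .$$
Since $\Pi_mK\X=\Pi_m\X-\Pi_mH\X$, we have $\tr\Gamma_m\leqslant1.01\tr\hat\Sigma_m+101\sqrt n\,\vartheta$. Hence $(\tr\hat\Sigma_m)^2/n\geqslant0.9\,w_m^2-Y^2$. By \eqref{Vhat}, Jensen's inequality and $\|\hat\Sigma_m\|^2\leqslant2n+2\|P_m\Delta\|^2$,
$$\hat V_m\geqslant\frac{(\tr\hat\Sigma_m)^2-\|\hat\Sigma_m\|^2}n\geqslant0.9\,w_m^2-\frac2n\|P_m\Delta\|^2-Y^2 .$$
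As $n\geqslant8$, \eqref{u} now yields $u_m\geqslant B_m/2+0.15\,w_m^2-Y^2$. On the other hand $V_m\leqslant2\tau_m^2/n\leqslant2(w_m+2)^2$. Therefore $\ell_m+R_m\leqslant Cu_m+Y^2$ for all $m$. We conclude with $u_{\hm}\leqslant u_{m_0}\leqslant1+Y+2\hat V_{m_0}$ and $|\hat V_{m_0}|_2\leqslant CV_{m_0}\leqslant C$, which follows from \eqref{hyper}.
\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem \ref{thM}.}
\begin{proof}
Put
$$q=\max(4,\log M)\leqslant n,\qquad\varepsilon=(q/n)^{1/3},\qquad s=\frac1{\varepsilon\sqrt n}\leqslant1,\qquad J=J_s,\qquad K=I-J .$$
By \eqref{g3}, $T=\tr(J\Sigma)\leqslant2\sqrt n$ and $\|\Sigma\|_{\op}\leqslant\sqrt n$. We split the noise by setting
$$\Delta'=J\Delta J,\qquad\Delta''=\Delta-\Delta'=K\Delta+J\Delta K,\qquad\eta_m=P_m^\perp\Delta' .$$
Note that $|\Delta'|_8\leqslant C$ by \eqref{m2} and \eqref{hyper}, and that $\E[\Delta''\mid J\X]=0$.

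Call a family $(\xi_m)$ \emph{negligible} if $\E|\xi_{\hm}|\leqslant C\varepsilon$. Lemma \ref{crude} gives $|R_{\hm}|_2\leqslant C$. So, by \eqref{max} applied to $\xi_m/R_m$ and the Cauchy--Schwarz inequality, it is enough that $|\xi_m|_q\leqslant C\varepsilon R_m$ for every $m$.\vskip .05in

\emph{Step 1. The following five families are negligible.}

(i) The numbers $\E\|\eta_m\|^2$. By \eqref{perp}, \eqref{m2} and \eqref{g1}, they are at most $4T\tr(Q_mJ\Sigma)/n\leqslant8\varepsilon B_m$.

(ii) $\langle D_m,\Delta''\rangle=\langle D_m-JD_mJ,\Delta\rangle$. In an eigenbasis of $\Sigma$ we see that
$$\|\Sigma^{1/2}(D_m-JD_mJ)\Sigma^{1/2}\|^2\leqslant s\sqrt n\,B_m=B_m/\varepsilon .$$
By \eqref{mlin}, the $L^q$ norm is at most $C\varepsilon\sqrt{B_m}$.

(iii) $\langle P_m\Delta',\Delta''\rangle$. Condition on $J\X$. Then $A=P_m\Delta'$ is fixed, $\|A\|\leqslant\|\Delta'\|$, and the variable equals $2\langle A,K\Delta J\rangle+\langle A,K\Delta K\rangle$. The first inner product is centered Gaussian with variance at most $s\|A\|^2\tr(JS)/n$. The second has $L^q$ norm at most $Cs\sqrt{q/n}\|A\|$, by \eqref{mlin}. By \eqref{max}, the maximum over $m$ of the absolute values has conditional mean at most $C\varepsilon\|\Delta'\|(1+\tr(JS)/\sqrt n)^{1/2}$. The expectation of this bound is at most $C\varepsilon$.

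(iv) $F-\E F$, where $F=\|A\|^2$ and now $A=P_m\Delta''$. The gradient of $F$ with respect to $Z$ is $\frac4n\Sigma^{1/2}(KA+JAK)\X$. Since $A=A\Pi_m$,
$$\|\nabla F\|\leqslant\frac4n\|A\|\Big(\sqrt s\,\|\Pi_m\X\|_{\op}+n^{1/4}\|\Pi_mK\X\|_{\op}\Big).$$
By \eqref{mq}, $|A|_{2q}^2\leqslant C(\tau_m^2+qs\sqrt n)/n\leqslant CR_m$. By \eqref{mX} and $\tau_m\leqslant\sqrt{nR_m}$, the squared $L^{2q}$ norm of the bracket is at most
$$Cs(\tau_m+n^{3/2})+C\sqrt n(\tau_m+ns)\leqslant Cn\sqrt{R_m}/\varepsilon .$$
So \eqref{conc} gives $|F-\E F|_q\leqslant C\sqrt{q/(n\varepsilon)}\,R_m^{3/4}\leqslant C\varepsilon R_m$.

(v) $(V_m-\hat V_m)_+$. We have $nV_m=\E\|\Pi_mx_1\|^4-\|\Sigma_m\|^2$ and $\|\Sigma_m\|\leqslant\tau_m$, so by \eqref{Vhat}
$$n(V_m-\hat V_m)\leqslant\Big(\E\|\Pi_mx_1\|^4-\frac1n\sum_i\|\Pi_mx_i\|^4\Big)+2\tau_m\|P_m\Delta\|+\|P_m\Delta\|^2 .$$
The variables $\|\Pi_mx_i\|^4$ are nonnegative, with second moment at most $105\tau_m^4$. Chernoff's method with $e^{-y}\leqslant1-y+y^2/2$ shows that the bracket exceeds $t\tau_m^2$ with probability at most $e^{-nt^2/210}$. Moreover $|P_m\Delta|_{2q}\leqslant C\tau_m\sqrt{q/n}$ by \eqref{mq}. Hence $|(V_m-\hat V_m)_+|_q\leqslant C\sqrt{q/n}\,V_m\leqslant C\varepsilon R_m$.\vskip .05in

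\emph{Step 2. Reduction to $\Delta'$.} We have
$$\|P_m\Delta\|^2=\|\Delta'\|^2-\|\eta_m\|^2+2\langle P_m\Delta',\Delta''\rangle+\|P_m\Delta''\|^2 .$$
Subtract the expectation of this identity and use (i), (iii) and (iv). Up to a negligible family, $\|P_m\Delta\|^2$ equals $V_m+\zeta-\|\eta_m\|^2$, where $\zeta=\|\Delta'\|^2-\E\|\Delta'\|^2$ is centered and does not depend on $m$. Therefore
\begin{equation}\label{red1}
\E\ell_{\hm}\leqslant\E\big[V_{\hm}+B_{\hm}-\|\eta_{\hm}\|^2\big]+C\varepsilon .
\end{equation}
Put $z_m=\|D_m+\eta_m\|$, and note that $\langle D_m,\Delta'\rangle=\langle D_m,\eta_m\rangle$. By \eqref{u}, (ii) and (v), $u_m\geqslant V_m+z_m^2-\zeta$ up to a negligible family. Since $\E u_{\hm}\leqslant\E u_{m_0}=1$,
\begin{equation}\label{red2}
\E\big[V_{\hm}+z_{\hm}^2\big]\leqslant1+C\varepsilon .
\end{equation}

\emph{Step 3. At most half of the variance can be fitted.} Split $J=H+N$ with $H=J_{1/\sqrt\varepsilon}$. By \eqref{perp},
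$$\|\eta_m\|\leqslant\|H\Delta N+N\Delta H\|+\sqrt2\,\|Q_mH\Delta H\|+\sqrt2\,\|Q_mN\Delta N\| .$$
By \eqref{m2}, the first term has second moment $2\tr(H\Sigma)\tr(N\Sigma)/n\leqslant T^2/(2n)$. The squares of the other two terms are negligible, since \eqref{g1} and \eqref{mq} give
$$\|Q_mH\Delta H\|^2\leqslant\varepsilon B_m\|\Delta'\|^2,\qquad|Q_mN\Delta N|_{2q}^2\leqslant\frac Cn\Big(\frac{TB_m}s+\frac q\varepsilon\Big)\leqslant C\varepsilon R_m .$$
Moreover, by \eqref{g2}, $T^2\leqslant\tau_m^2+2T(T-\tau_m)\leqslant n(V_m+4\varepsilon B_m)$ for every $m$. Hence
$$2\,\E\|\eta_{\hm}\|^2\leqslant T^2/n+C\sqrt\varepsilon\leqslant\E V_{\hm}+C\sqrt\varepsilon .$$
Finally $\sqrt{B_m}\leqslant z_m+\|\eta_m\|$, so that
$$B_m-\|\eta_m\|^2\leqslant z_m^2+2z_m\|\eta_m\|\leqslant z_m^2+\frac{z_m^2+2\|\eta_m\|^2}{\sqrt2}.$$
Inserting the last two displays in \eqref{red1} gives $\E\ell_{\hm}\leqslant(1+1/\sqrt2)\,\E[V_{\hm}+z_{\hm}^2]+C\sqrt\varepsilon$. We conclude with \eqref{red2}.
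\end{proof}

For Theorem \ref{thp} we need bounds which hold for all projections at once. The next lemma does not use the normalization $R_*=1$. Let $\hat V$ be the quantity \eqref{Vhat} for $\Pi_m=I$, and put $v=\E\hat V=\E\|\Delta\|^2$.

\begin{lem}\label{unif}
Assume $p\leqslant n$ and $T=\tr\Sigma\leqslant\kappa\sqrt n$. Let $N$ be an orthogonal projection commuting with $\Sigma$, on whose range the eigenvalues of $\Sigma$ lie in $[l,l']$ with $l>0$. There are nonnegative random variables $\Xi$ and $\xi$, with $\E\Xi\leqslant C_\kappa$ and $|\xi|_4^2\leqslant C_\kappa l'/(l^2\sqrt n)$, such that for every projection $\Pi_m$
$$0\leqslant\hat V-\hat V_m\leqslant C_\kappa\sqrt{p/n}\,\big(\sqrt{B_m}+\Xi\big),\qquad\|P_m^\perp(N\Delta N)\|\leqslant\sqrt{B_m}\,\xi .$$
\end{lem}

\begin{proof}
Let $\tilde S=\frac1n\sum_i\|x_i\|^2x_ix_i^\top$. By \eqref{Vhat} and \eqref{perp},
$$0\leqslant(n-1)(\hat V-\hat V_m)\leqslant\frac1n\sum_i\|P_m^\perp(x_ix_i^\top)\|^2\leqslant2\tr(Q_m\tilde S).$$
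We have $\E\tilde S=T\Sigma+2\Sigma^2\preceq3T\Sigma$ and $\E\|\tilde S-\E\tilde S\|^2\leqslant105T^4/n$. By \eqref{g1},
$$\tr(Q_m\tilde S)\leqslant3T\sqrt{pB_m}+\sqrt p\,\|\tilde S-\E\tilde S\| .$$
This proves the first bound with $\Xi=\|\tilde S-\E\tilde S\|/\sqrt n$.

Let $A_1$ be the pseudo-inverse of $N\Sigma$. Then $Q_mN\Delta N=(Q_m\Sigma)(A_1\Delta N)$, so the second bound holds with $\xi=\sqrt2\|A_1\Delta N\|_{\op}$. It remains to apply \eqref{mop} with $A_2=N$, where $a_1\leqslant T/l^2$, $\alpha_1\leqslant l'/l^2$, $a_2\leqslant T$ and $\alpha_2\leqslant l'$.
\end{proof}

\noindent\textbf{Proof of the upper bounds in Theorem \ref{thp}.}
\begin{proof}
Let $p\leqslant n$. By \eqref{g3} and \eqref{m2}, $T=\tr\Sigma\leqslant2\sqrt n$ and $T^2/n\leqslant v\leqslant8$. Put $y=\|P_{\hm}^\perp S\|$. We have $y^2+2\hat V_{\hm}\leqslant\crit(m_0)$, and $\crit(m_0)$ is a nonnegative polynomial of degree at most $4$ with mean $1+v$. Since $\sqrt{B_{\hm}}\leqslant y+\|\Delta\|$, \eqref{hyper} gives $|B_{\hm}|_2\leqslant C$. Lemma \ref{unif} then shows that $\E\hat V_{\hm}\geqslant v-C\sqrt{p/n}$, and therefore
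\begin{equation}\label{p1}
\E y^2+v\leqslant1+C\sqrt{p/n}.
\end{equation}
From $\hat\Sigma_{\hm}-\Sigma=\Delta-P^\perp_{\hm}S$ we get
\begin{equation}\label{p2}
\E\ell_{\hm}\leqslant v+\E y^2+2\,|y|_2\,|P_{\hm}^\perp\Delta|_2 .
\end{equation}
As $|P_{\hm}^\perp\Delta|_2\leqslant\sqrt v$ and $2|y|_2\sqrt v\leqslant\E y^2+v$, this proves the bound $2+C\sqrt{p/n}$.

Now let $\delta=(p/n^{1-2^{-k}})^{1/2}\in[n^{-1/2},1]$. Put $l_0=\sqrt n$ and $l_j=n^{2^{-j}-1/2}/\delta$ for $1\leqslant j\leqslant k$. These numbers are nonincreasing, $\|\Sigma\|_{\op}\leqslant l_0$, and
$$\frac{l_{j-1}}{l_j^2\sqrt n}\leqslant\delta\quad(1\leqslant j\leqslant k),\qquad p\,l_k=\delta\sqrt n .$$
Let $N_j$ be the spectral projection for $(l_j,l_{j-1}]$, let $T_j=\tr(N_j\Sigma)$ and $J=\sum_jN_j$. Write
$$\Delta=\sum_{i\neq j}N_i\Delta N_j+\sum_jN_j\Delta N_j+(\Delta-J\Delta J).$$
By \eqref{m2}, the first sum has second moment $\sum_{i\ne j}T_iT_j/n\leqslant(1-1/k)v$. The last term has second moment at most $C\delta$, because $\tr((I-J)\Sigma)\leqslant pl_k$. Lemma \ref{unif} and $|B_{\hm}|_2\leqslant C$ give $|P_{\hm}^\perp(N_j\Delta N_j)|_2\leqslant C\sqrt\delta$. Hence
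$$|P_{\hm}^\perp\Delta|_2\leqslant\sqrt{(1-1/k)v}+C_k\sqrt\delta .$$
With \eqref{p1}, \eqref{p2} and $\sqrt{p/n}\leqslant\delta$, we obtain $\E\ell_{\hm}\leqslant1+\sqrt{1-1/k}+C_k\sqrt\delta$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{ex1}.}
\begin{proof}
Each block has trace $\sqrt n$ and $\|\Sigma\|^2\ll n$. So \eqref{m2} gives $v\to k^2$ and $\E\|\Delta e\|^2\to0$. As $B_0=k^2$, we obtain $R_*\leqslant B_0+v=2k^2+o(1)$.

\emph{Bias of the other models.} The estimates of this paragraph are uniform in $W$. The columns of $(W_2,\dots,W_k)$ are orthonormal and $\|n^{-1/4}\Sigma^{-1/2}\iota_j\|_{\op}^2=a_{j-1}/n\to0$. Hence $\|U^\top U-I\|_{\op}\to0$, and for every symmetric $A$,
\begin{equation}\label{QU}
\|Q_WA\|^2=(1+o(1))\sum_j\|AU_j\|^2,\qquad\|Q_WAQ_W\|=(1+o(1))\|U^\top AU\| .
\end{equation}
Let $F_j=n^{-1/4}\Sigma^{1/2}\iota_j$. Then $\|F_j\|^2=j-1$, so that $2\sum_j\|F_j\|^2=\nu^2$. We have $\Sigma U_j=\lambda_jW_j-hF_j$, and $\|\lambda_jW_j\|\to0$ by \eqref{scales}. Furthermore $\Sigma^{1/2}U_j$ has rank $b_j$ and squared operator norm $\lambda_j+h^2/\sqrt n$, which is eventually at most $2\lambda_j$. Thus
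$$\|U^\top\Sigma U\|=\Big\|\sum_j\Sigma^{1/2}U_jU_j^\top\Sigma^{1/2}\Big\|\leqslant2\sum_j\lambda_j\sqrt{b_j}\to0 .$$
By \eqref{perp} and \eqref{QU}, $B_W\to h^2\nu^2$.

\emph{One of them is close to $S$.} Let $O_j=N_jZZ^\top\iota_j/\sqrt{na_j}$, so that $\iota_j\iota_j^\top\Delta N_j=F_jO_j^\top$. Given $\iota_j^\top Z$, the nonzero block of $O_j$ is distributed as $a_j^{-1/2}G\,(\iota_j^\top ZZ^\top\iota_j/n)^{1/2}$, where $G$ is standard Gaussian of size $a_j\times b_j$. By \eqref{scales} and Proposition \ref{gauss}, the largest and smallest singular values of $O_j$ tend to $1$ in probability. Choose $W_j\in\mathcal W_j$ nearest to the polar factor of $O_j$. Then $\|O_j^\top W_j-I\|_{\op}=o_P(1)$.

For $i\geqslant j$, \eqref{mop} gives $\|N_i\Delta W_j\|^2\leqslant b_j\|N_i\Delta N_j\|_{\op}^2=O_P(b_j/a_j)=o_P(1)$. Also $\|e^\top\Delta W_j\|=o_P(1)$ and $\|\Delta(U_j-W_j)\|\leqslant\|\Delta\|\,\|U_j-W_j\|_{\op}=o_P(1)$. Hence, in Frobenius norm,
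$$\Delta U_j=F_j+o_P(1),\qquad SU_j=(1-h)F_j+o_P(1).$$
For this choice of $W$, \eqref{perp} and \eqref{QU} give $\|P_W^\perp S\|^2\leqslant(h-1)^2\nu^2+o_P(1)$.

\emph{The selected model.} We have $\|P_0^\perp S\|^2=k^2+o_P(1)$ and $(h-1)\nu<k$. All the biases are bounded and $p\ll n$, so Lemma \ref{unif} gives $\max_m|\hat V_m-\hat V|=o_P(1)$. It follows that $\mathbb P(\hm=0)\to0$, whence $\E B_{\hm}\to h^2\nu^2$.

Next apply Lemma \ref{unif} to $N_j$ with $l=l'=\lambda_j$, for which $l'/(l^2\sqrt n)=a_j/n\to0$. Since $\E\|\sum_{i\neq j}N_i\Delta N_j\|^2=\nu^2$ and $\E\|\Delta e\|^2\to0$, we obtain $\E\|P_{\hm}^\perp\Delta\|^2\leqslant\nu^2+o(1)$. The result follows from
\begin{equation}\label{loss}
\ell_m=B_m+\|\Delta\|^2-\|P_m^\perp\Delta\|^2 .
\end{equation}
\end{proof}

\noindent\textbf{End of the proofs of Theorems \ref{thM} and \ref{thp}.}
\begin{proof}
For $k=2$, Example 1 has $\log|\M|\leqslant Cg^2\sqrt n\log(3g)$. If $\log M\gg\sqrt n$, we can let $g$ grow so slowly that $|\M|\leqslant M$. Letting $n\to\infty$ and then $h\uparrow1+k/\nu$ gives $\liminf\rho(n,M,\infty)\geqslant1+1/\sqrt2$.

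For any $k\geqslant2$, the dimension in Example 1 is equivalent to $gn^{1-2^{1-k}}$. In the same way, $p\gg n^{1-2^{1-k}}$ implies $\liminf\rho(n,\infty,p)\geqslant1+\sqrt{1-1/k}$. For $k=1$ a single model gives this bound. If $\log p/\log n\to1$, the bound holds for every $k$, and the lower limit is at least $2$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{ex2}.}
\begin{proof}
We use Assouad's method \cite[Chapter 2]{Tsy}. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is
$$\frac{n\,(1-\langle v_\omega,v_{\omega'}\rangle^2)}{2\mu(1+\mu)}\leqslant\frac n{2\mu}\|v_\omega-v_{\omega'}\|^2=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Draw $\omega$ uniformly and then the sample from $\Sigma^\omega$. Each coordinate of $\tilde m$ differs from that of $\omega$ with probability at least $1/4$. So $r=\langle\tilde m,\omega\rangle/d$ satisfies $\E(1-r)\geqslant1/2$.

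(a) Put $\kappa=d/\sqrt n\leqslant1/4$, $\alpha=\cos\theta/\sqrt n$ and $\beta=\sqrt{1-1/n}\,\sin\theta$. Then $\alpha-\beta\geqslant1/(2\sqrt n)$ and $\beta\geqslant\sqrt\kappa/(4\sqrt n)$. The number $\gamma=\langle f_{\tilde m},v_\omega\rangle=\alpha-r\beta$ satisfies $\gamma^2\leqslant2/n$. By \eqref{perp},
$$B_{\tilde m}=\mu^2+2(1+\mu)\gamma^2-\gamma^4 ,$$
and the derivative of this expression with respect to $\gamma^2$ is at least $1$ on $[0,2/n]$. Hence
$$\E(B_{\tilde m}-B_\omega)\geqslant2(\alpha-\beta)\beta\,\E(1-r)\geqslant\frac{\sqrt\kappa}{8n}.$$
Next, $\|P_{\tilde m}^\perp\Delta\|^2\leqslant2\|\Delta f_{\tilde m}\|^2\leqslant4\gamma^2\|\Delta\|^2+4\|\Delta(I-v_\omega v_\omega^\top)\|^2$. Since $\tr\Sigma^\omega\leqslant2$ and $\mu d=\kappa$, \eqref{m2} bounds the mean of the right-hand side by $C\kappa/n$. By \eqref{loss},
$$\E\ell_{\tilde m}\geqslant B_\omega+v+\frac{\sqrt\kappa/8-C\kappa}n .$$
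The number $B_\omega+v$ is the same under every $\Sigma^\omega$, and $R_*\leqslant B_\omega+v\leqslant C/n$. This proves the claim when $\kappa\leqslant c_0$ with $c_0$ small enough.

(b) Here $\sin^2\theta=\sqrt{d/n}/(4n)\leqslant1/4$, so $\gamma=\langle v_{\tilde m},v_\omega\rangle=1-(1-r)\sin^2\theta$ lies in $[0,1]$. Then
$$\ell_{\tilde m}\geqslant B_{\tilde m}=d\mu^2+(1+\mu)^2-(\mu+\gamma^2)^2\geqslant1-\gamma .$$
Thus $\E\ell_{\tilde m}\geqslant\sqrt{d/n}/(8n)$, while $R_*\leqslant d\mu^2+2(1+\mu)^2/n\leqslant9/n$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{ex3}.}
\begin{proof}
Let $O$ be the polar factor of $\X$. By Proposition \ref{gauss}, $\|\X/\sqrt p-O\|_{\op}\leqslant1/400$ with probability at least $1/2$, and we work on this event. Let $N$ be the projection of $\R^n$ on the span of the indicators of $\lfloor n/4\rfloor$ disjoint sets of four indices. Its diagonal entries are at most $1/4$. Choose $m$ with $\|\Pi_m-ONO^\top\|_{\op}\leqslant1/400$. Then $\Gamma=\X^\top\Pi_m\X/p$ satisfies $\|\Gamma-N\|_{\op}\leqslant0.01$. By \eqref{Vhat}, for $n$ large,
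\begin{align*}
\crit(m)-\|S\|^2=2\hat V_m-\|\hat\Sigma_m\|^2&\leqslant\frac{p^2}{n^2}\Big(\frac{2n}{n-1}\sum_i\Gamma_{ii}^2-\|\Gamma\|^2\Big)\\
&\leqslant\frac{p^2}{n^2}\Big(\frac{2n^2}{n-1}\,0.26^2-0.99^2\lfloor n/4\rfloor\Big)\leqslant-\frac{p^2}{10n}.
\end{align*}
Since $\hat V_{\hm}\geqslant0$, this forces $\|\hat\Sigma_{\hm}\|^2\geqslant p^2/(10n)$. For $p\geqslant40n$ we get $\ell_{\hm}\geqslant(\|\hat\Sigma_{\hm}\|-\sqrt p)^2\geqslant p^2/(40n)$. The zero projection has risk $p$, which gives the result.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thall}.}
\begin{proof}
Write $L=\log M$, $\rho=\rho(n,M,\infty)$ and $\rho^*=\rho^*(n,M)$. Clearly $\rho^*\leqslant\rho$.

\emph{Upper bounds.} For $L\geqslant\sqrt n$ we have $\psi\geqslant1$, and Lemma \ref{crude} gives $\rho\leqslant C\psi$. For $L\leqslant\sqrt n$ we use the notation of the proof of Theorem \ref{thM}. Since $B_m-\|\eta_m\|^2\leqslant z_m^2-2\langle D_m,\Delta'\rangle$, \eqref{red1} and \eqref{red2} give
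$$\E\ell_{\hm}\leqslant1+C\varepsilon+2\,\E|\langle D_{\hm},\Delta'\rangle| .$$
By \eqref{mlin} and \eqref{g2}, $|\langle D_m,\Delta'\rangle|_q\leqslant C\sqrt q\,n^{-1/4}R_m$. By \eqref{max} and $|R_{\hm}|_2\leqslant C$, the last expectation is at most $C\sqrt q\,n^{-1/4}$. As $\varepsilon\leqslant\sqrt q\,n^{-1/4}$ and $q\leqslant CL$, we get $\rho-1\leqslant C\psi$.

The rule $\tilde m$ which minimizes $\|\hat\Sigma_m\|$ has risk at most $2\|\Sigma\|^2+2\E\|\hat\Sigma_{m_0}\|^2\leqslant4n+2$, by \eqref{g3}. Hence $\rho^*-1\leqslant C\min(\psi,n)$.

\emph{Lower bounds.} Proposition \ref{ex2}(a) with $d=\lfloor\min(\log_2M,c_0\sqrt n)\rfloor$ gives
$$\rho^*-1\geqslant c\min(\sqrt L\,n^{-1/4},1).$$
This is at least $c\psi$ when $L\leqslant10^5n$. When $L>10^5n$, Proposition \ref{ex2}(b) with $d=\min(\lfloor\log_2M\rfloor,n^3)$ gives
$$\rho^*-1\geqslant c\min(\sqrt{L/n},n)\geqslant c\min(\psi,n),$$
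because $L/n^2\leqslant\sqrt{L/n}$ for $L\leqslant n^3$. This proves the lower bound on $\rho^*$, and also the lower bound on $\rho$ when $L\leqslant n^3$. For $L>n^3$, Proposition \ref{ex3} with $p=\lfloor cL/n\rfloor$ gives $\rho\geqslant cL/n^2$, and so $\rho-1\geqslant c\psi$ for $n\geqslant n_0$.
\end{proof}

\end{document}
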